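\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\di}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\WEL}{\mathrm{WEL}}
\newcommand{\REV}{\mathrm{REV}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\PoAs}{PoA^{\mathrm{sym}}}
\allowdisplaybreaks

\title{The Efficiency Boundary of Strategic Storage:\\ Quasisymmetric Prices and the Value of Competition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks which supply curves keep profit-maximizing battery storage efficient. We fix a continuous, strictly increasing price function and study the Price of Anarchy (PoA) of $n$ identical batteries, in the worst case over stochastic demand and convex operational constraints. First, under a regularity condition at the two ends of the demand range, we prove a dichotomy. If the price function is \emph{quasisymmetric}, meaning that adjacent intervals of equal length carry comparable price increases, then the PoA is finite for every $n$ and tends to $1$, even for correlated equilibria. Otherwise it is infinite for every $n$, already in two-period markets with random demand and a power limit. Second, for a monopolist and for symmetric pure equilibria, we bound the PoA by the logarithm of an explicit parameter of the curve. For fixed $n$, this gives the tight order $\Theta(\log d)$ for the class of increasing polynomials of degree $d$. Third, for regular quasisymmetric curves, the worst-case loss of symmetric pure equilibria is exactly $n^{-\alpha(1+\alpha)+o(1)}$, where $\alpha\in(0,1]$ is a scale-invariant H\"older exponent of the curve. Finally, asymmetric equilibria can be much worse: for even $n$, one kink in an otherwise linear curve slows convergence from $1/n^2$ to $1/n$.
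\end{abstract}

\section{Introduction}

A large battery moves the prices at which it trades. It lowers generation cost by closing the spread between cheap and expensive hours, but it is paid out of the spread that remains. Its owner therefore trades less than a system operator would. The Price of Anarchy (PoA) measures the consequence, as the ratio of the best achievable cost saving to the saving at equilibrium.

For linear prices this ratio is well understood. Anunrojwong et al.~\cite{ABBX} bounded it by $4/3$ for one battery and by $1+1/(n(n+2))$ for $n$ batteries. Jiang, Nie and Skoulakis~\cite{JNS} proved that these bounds are tight in a continuous-time model with arbitrary stochastic demand and arbitrary convex constraints. They also began the non-linear theory, for one unconstrained battery facing deterministic two-level demand. There, monomial prices have PoA at most $2$, while a family of convex prices drives it to infinity. They interpreted linearity as the boundary of efficiency, and left open non-linear prices under competition and under stochastic demand.

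These results do not say what happens for a \emph{given} non-linear curve. That is the question a regulator faces, since the supply curve can be estimated, whereas forecasts and operating restrictions are largely private to the battery. Which curves carry a guarantee for all demand processes and all constraints? When a curve carries none, can competition supply one? When competition works, how fast does it work?

We answer these questions in the model of~\cite{JNS}, for identical batteries and for curves that are regular at the two ends of the demand range. The boundary is the condition
\begin{equation}\label{eq:qs}
\frac1M\le\frac{P(z+h)-P(z)}{P(z)-P(z-h)}\le M\qquad\text{for some $M$ and all $z,h$},
\end{equation}
which Beurling and Ahlfors~\cite{BA} introduced in the theory of quasiconformal maps and which is now called \emph{quasisymmetry}. It requires neither convexity nor smoothness.

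\subsection{Our Contribution}

All price functions in this paper are continuous and strictly increasing. We call one \emph{regular} if, near each end of the demand range, its slope is comparable to a non-negative power of the distance to that end. This covers polynomials and all curves with a continuous positive slope at both ends. It places no restriction on the rest of the curve.

Our main result is a dichotomy for regular price functions (Theorem~\ref{thm:main}). If $P$ is quasisymmetric, the PoA over all correlated equilibria is finite for every $n$ and tends to $1$. If it is not, the PoA is infinite for every $n$, even for symmetric pure equilibria of two-period markets. In the worst case, then, competition restores efficiency exactly when a monopolist already has a bounded loss.

We quantify the dichotomy through a \emph{cliff number} $K(P)$, which is finite exactly for quasisymmetric curves. For a monopolist, and for symmetric pure equilibria with any $n$, the PoA is at most $1+2\ln K(P)$ (Theorem~\ref{thm:log}). For fixed $n$ there is a matching logarithmic lower bound for each individual curve, once cliffs immediately next to the ends of the range are disregarded (Theorem~\ref{thm:lower}). For these equilibria and fixed $n$, the worst case over increasing polynomials of degree $d$ is $\Theta(\log d)$, and $z^d$ attains this order (Corollary~\ref{cor:poly}). The constant bound of~\cite{JNS} for monomials therefore does not extend to general convex constraints.

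We then find the rate of convergence for every regular quasisymmetric curve. The worst-case loss of symmetric pure equilibria is $n^{-\alpha(1+\alpha)+o(1)}$, where $\alpha=\alpha(P)\in(0,1]$ measures how quickly price impact shrinks with the size of a trade (Theorem~\ref{thm:rate}). The known rate $1/n^2$ for linear prices belongs to the case $\alpha=1$.

For correlated equilibria the loss is at most $n^{-\alpha+o(1)}$ (Theorem~\ref{thm:ce}), and for each $\alpha$ some curve attains this rate along even $n$ (Theorem~\ref{thm:kink}). The gap is caused by asymmetric equilibria, and it appears for the simplest non-linear curve. If $P$ is convex with two slopes of ratio $M$, a monopolist has PoA $O(\log M)$, while two identical competitors have PoA $\Omega(\sqrt M)$.

\subsection{Other Related Works}

\noindent\textbf{Strategic storage.} Sioshansi~\cite{Sio10,Sio14} studies how ownership and market structure affect the welfare impact of storage. Cruise, Flatley and Zachary~\cite{CFZ} give existence and uniqueness results for Cournot competition among stores with convex trading costs. Hu, Ludkovski and Zhang~\cite{HLZ} analyze a stochastic differential game with linear prices. The current version of~\cite{ABBX} also treats unequal capacities under linear prices and evaluates convex spline prices numerically. We do not assume that revenue is concave, so our arguments use global deviations in place of the variational inequalities of~\cite{JNS}.

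\noindent\textbf{Cournot efficiency.} In a fixed market, convergence of Cournot equilibria to efficiency is classical~\cite{Nov}. We ask for convergence that is uniform over all the markets a supply curve can generate. Anderson and Renault~\cite{AR} bound surplus ratios by the curvature of demand. Tsitsiklis and Xu~\cite{TX} bound efficiency in a single market with convex demand by a ratio of slopes. They also show that a kink can cause large losses among firms with different costs, and that monopoly can outperform oligopoly. In our kink construction the firms are identical.

\noindent\textbf{Techniques.} Integrating an equal-revenue curve is a standard source of logarithmic welfare bounds, and related bounds appear in~\cite{BPS,DGMP}. Bounding correlated equilibria by deviations that depend on a player's own action follows the spirit of local smoothness~\cite{RS}. The facts in Lemma~\ref{lem:qs} are variants of standard properties of doubling measures~\cite{Hei}, and $\alpha(P)$ is the lower dimension of the measure $\mathrm{d}P$~\cite{Fra}. Our lower bound selects points by maximizing a distance-weighted function, a device familiar from blow-up arguments in geometric analysis, and combines it with monotone comparative statics~\cite{Top}. The only external theorem on which we rely is Markov's inequality for polynomials.

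\section{Model and Notations}\label{sec:model}

\subsection{Market Model}

We use the market of~\cite{JNS}. Demand is a stochastic process $D(t)\in[0,1]$ on the time interval $[0,1]$. A policy $S(t)$ is a rate of discharge, negative when charging. The set $\mathcal B$ consists of the policies that depend only on the demand observed so far and satisfy, almost surely,
\[
0\le D(t)-S(t)\le1\quad\text{for all }t,\qquad\qquad\int_0^1S(t)\di t=0 .
\]
Operational constraints form a set $\Omega$ such that $\Cc=\mathcal B\cap\Omega$ is convex and contains $0$. An \emph{instance} is a pair $(D,\Omega)$.

The set $\Cc$ describes the whole fleet, which is divided equally among $n$ batteries. Battery $i$ chooses $B_i\in\Cc/n$. The aggregate is $S=\sum_iB_i\in\Cc$, and the net demand is $N=D-S$. With this convention every profile keeps net demand in $[0,1]$.

In a \emph{two-period instance}, demand is constant on each of two consecutive periods. It is deterministic in the first and has finitely many possible values in the second. The set $\Omega$ only requires the policy to be constant on each period and to obey a power limit.

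\subsection{Pricing, Welfare, and Efficiency Metrics}

The price function $P:[0,1]\to\mathbb R_{\ge0}$ is continuous and strictly increasing, and the generation cost is $G(z)=\int_0^zP$. Write $\langle X,Y\rangle=\E\int_0^1X(t)Y(t)\di t$. Battery $i$ earns $\langle B_i,P(N)\rangle$. Total revenue and welfare are
\[
\REV(S)=\langle S,P(N)\rangle,\qquad \WEL(S)=\E\int_0^1\big(G(D)-G(N)\big)\di t .
\]
Adding a constant to $P$ changes none of these quantities. As in~\cite{JNS}, we assume that $\WEL$ has a maximizer $S^*\in\Cc$. We write $N^*=D-S^*$ and $W^*=\WEL(S^*)$.

Let $\Gamma(z',z)=G(z')-G(z)-(z'-z)P(z)\ge0$. For two policies $S,S'$ with net demands $N,N'$,
\begin{equation}\label{eq:tangent}
\WEL(S')-\WEL(S)=\langle S'-S,P(N)\rangle-\E\!\int\Gamma(N',N).
\end{equation}
In particular $\WEL$ is concave, and the case $S'=0$ gives
\begin{equation}\label{eq:split}
\WEL(S)=\REV(S)+\E\!\int\Gamma(D,N).
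\end{equation}

A \emph{correlated equilibrium} is a random profile $(B_1,\dots,B_n)$, drawn independently of demand, in which no battery gains in expectation by applying a measurable map $\Cc/n\to\Cc/n$ to its own policy. Pure and mixed Nash equilibria are special cases. Expected revenue is non-negative at any equilibrium, because a battery can stay idle. Also $\REV(S^*)\ge0$, because it is the left derivative of $\WEL(sS^*)$ at $s=1$.

We define $PoA_n(P)$ as the supremum of $W^*/\E[\WEL(S)]$ over all instances and all correlated equilibria, with $0/0=1$. Restricting to pure Nash equilibria with $B_1=\dots=B_n$ defines $\PoAs_n(P)\le PoA_n(P)$. For $n=1$ both equal the worst-case ratio for a profit-maximizing monopolist. Our upper bounds apply to whichever equilibria exist, and our lower bounds construct the equilibria they use.

\begin{remark}
If $P$ is continuously differentiable with $P'>0$, every pure equilibrium is symmetric. Indeed, moving $B_i$ toward $B_j$ gives $\langle P(N)-B_iP'(N),B_j-B_i\rangle\le0$. Adding the same inequality with $i$ and $j$ exchanged gives $\langle P'(N),(B_i-B_j)^2\rangle\le0$.
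\end{remark}

\subsection{The Shape of a Price Function}

For an interval $I\subseteq[0,1]$, let $\nu(I)$ be the increase of $P$ over $I$. The \emph{window} of radius $t$ at $z$ is $[z-t,z+t]\cap[0,1]$, and $\omega(z,t)$ denotes the increase of $P$ over it. We write $f\asymp g$ if $f$ lies between two positive constant multiples of $g$.

\begin{definition}
$P$ is \emph{quasisymmetric} if there is $\mu>0$ such that $P$ increases by at least $\mu\,\nu(I)$ over each half of every interval $I$. This is equivalent to~\eqref{eq:qs}. $P$ is \emph{regular} if, near each endpoint $e\in\{0,1\}$, it is absolutely continuous with $P'(z)\asymp|z-e|^k$ for some $k=k(e)\ge0$.
\end{definition}

\begin{definition}
For $K\ge2$, a \emph{$K$-cliff} is an interval $I\subseteq[0,1]$ divided into an end piece of length $|I|/K$, the \emph{face}, and the remainder, the \emph{plain}, such that
\[
\nu(\mathrm{plain})<\nu(I)/K,\qquad\text{equivalently}\qquad\nu(\mathrm{face})>(K-1)\,\nu(\mathrm{plain}).
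\]
Its \emph{room} is the distance from $I$ to the endpoint of $[0,1]$ on the side of the face. The \emph{cliff number} $K(P)$ is the supremum of $2$ and all $K$ for which a $K$-cliff exists. We define $K^\circ(P)$ in the same way, counting only cliffs whose room is at least the length $|I|/K$ of their face.
\end{definition}

Thus a cliff is a trade that realizes almost all of its price impact within its first $1/K$ fraction.

\begin{definition}
An exponent $\beta>0$ is \emph{admissible} if there is $A\ge1$ such that
\begin{equation}\label{eq:adm}
\omega(z,\lambda t)\le A\lambda^\beta\,\omega(z,t)\qquad\text{for all }z,t,\lambda\in[0,1].
\end{equation}
We let $\alpha(P)$ be the supremum of the admissible exponents.
\end{definition}

The next two lemmas and Example~\ref{ex:power} are proved in Appendix~\ref{app:shape}.

\begin{lemma}\label{lem:qs}
$P$ is quasisymmetric if and only if $K(P)<\infty$. In that case $0<\alpha(P)\le1$, and there is $c>0$ such that
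\begin{equation}\label{eq:breg}
\Gamma(z+x,z)\ge c\,|x|\,\omega(z,3|x|)\qquad\text{whenever }z,\,z+x\in[0,1].
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:regular}
Let $P$ be regular.
\begin{itemize}
\item[(a)] If $P$ is not quasisymmetric, there is $\eta>0$ such that $P$ has $K$-cliffs with room at least $\eta$ for arbitrarily large $K$.
\item[(b)] If $P$ is quasisymmetric, then for every $\lambda\in(0,1)$ there are $z$ and $t>0$ with $[z-t,z+t]\subseteq[0,1]$ and $\omega(z,\lambda t)\ge\frac12\lambda^{\alpha(P)}\omega(z,t)$.
\end{itemize}
\end{lemma}

\begin{example}\label{ex:power}
Let $P$ be absolutely continuous with $P'(z)\asymp|z-e|^k$ on $[0,1]$, where $e\in[0,1]$ and $k>-1$. Then $P$ is quasisymmetric, and $\alpha(P)=\min\{1,1+k\}$ is admissible. Taking $e=1/2$ gives regular curves with every value of $\alpha$ in $(0,1]$.
\end{example}

\section{General Price Functions}\label{sec:general}

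We start with the characterization.

\begin{theorem}\label{thm:main}
Let $P$ be regular.
\begin{itemize}
\item[(a)] If $P$ is quasisymmetric, then $PoA_n(P)<\infty$ for every $n$, and $PoA_n(P)\to1$ as $n\to\infty$.
\item[(b)] Otherwise $\PoAs_n(P)=\infty$ for every $n$, even when the supremum is restricted to two-period instances.
\end{itemize}
\end{theorem}

Part (a) follows from Lemma~\ref{lem:qs} and Theorem~\ref{thm:ce}. Part (b) follows from Lemma~\ref{lem:regular}(a) and Theorem~\ref{thm:lower}(b). The three theorems that follow do not assume regularity.

\subsection{Upper Bounds}

\begin{theorem}\label{thm:log}
For every $P$ and every $n\ge1$, we have $\PoAs_n(P)\le1+2\ln K(P)$.
\end{theorem}

\begin{theorem}\label{thm:ce}
Let $P$ be quasisymmetric and let $\beta$ be admissible. There is a constant $C=C(P,\beta)$ such that $PoA_n(P)\le1+Cn^{-\beta}$ for every $n\ge1$.
\end{theorem}

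The first proof uses the fact that the absence of cliffs is a linear inequality in prices. It therefore survives averaging over times and scenarios.

\medskip\noindent\emph{Proof of Theorem~\ref{thm:log}.}
Assume $K(P)<\infty$ and fix $K>K(P)$. Consider a symmetric equilibrium with aggregate $S$, in which each battery earns $R=\REV(S)/n\ge0$. Let $T=(1-1/n)S$ and $X=S^*/n$, and define
\[
q(s)=\langle X,P(D-T-sX)\rangle=\tfrac{\mathrm d}{\mathrm ds}\WEL(T+sX),\qquad s\in[0,1].
\]
This function is continuous and non-increasing. A battery that deviates to $sX$ earns $s\,q(s)$, so $s\,q(s)\le R$. We claim that
\begin{equation}\label{eq:logint}
\WEL(T+X)-\WEL(T)=\int_0^1q\le(1+2\ln K)\,R .
\end{equation}
This is clear if $q(0)\le0$. Otherwise, let $\sigma>0$ be the largest point of $[0,1]$ with $q(\sigma)\ge0$. At each time and in each scenario, the interval from $D-T$ to $D-T-\sigma X$, with its face at $D-T$, is not a $K$-cliff. Multiplying this inequality by $|X|$ and averaging gives
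\[
q(0)-q(\sigma)\le K\big(q(\sigma/K)-q(\sigma)\big).
\]
Since $q(\sigma)\ge0$, we obtain $q(0)\le Kq(\sigma/K)\le K^2R/\sigma$. Hence
\[
\int_0^1q\le\int_0^\sigma\min\Big\{\frac{K^2R}{\sigma},\frac Rs\Big\}\di s=(1+2\ln K)R,
\]
which proves~\eqref{eq:logint}.

Concavity gives $\WEL(T+X)\ge(1-1/n)\WEL(S)+W^*/n$, and~\eqref{eq:tangent} gives $\WEL(T)\le\WEL(S)-R$. Substituting both into~\eqref{eq:logint} and using~\eqref{eq:split},
\[
W^*-\WEL(S)\le2\ln K\cdot\REV(S)\le2\ln K\cdot\WEL(S).
\]
Letting $K$ decrease to $K(P)$ completes the proof. \qed

\medskip
In an asymmetric equilibrium batteries may trade against one another, so the aggregate does not control their individual positions. The deviation below eliminates those positions from the estimate.

\medskip\noindent\emph{Proof of Theorem~\ref{thm:ce}.}
In this proof, expectations and inner products also average over the random profile. Let $W=\E[\WEL(S)]$. Fix $\lambda\in(0,1]$ and put $U=\lambda S^*/n$. Let battery $i$ deviate from $B_i$ to $(B_i+U)/2$. With $X_i=(U-B_i)/2$, its new policy is $B_i+X_i=U-X_i$ and the new net demand is $N-X_i$. The equilibrium condition rearranges to
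\[
\langle X_i,P(N)\rangle\le\langle U-X_i,\;P(N)-P(N-X_i)\rangle .
\]
The integrand on the right is positive only where $X_i$ lies strictly between $0$ and $U$. It is therefore at most $|U|\,\omega(N,|U|)$ everywhere. Since $\sum_iX_i=(\lambda S^*-S)/2$, summing over $i$ and applying~\eqref{eq:adm} gives
\begin{equation}\label{eq:cesum}
\langle\lambda S^*-S,P(N)\rangle\le2A\lambda^{1+\beta}n^{-\beta}\;\E\!\int|S^*|\,\omega(N,|S^*|).
\end{equation}

Next, we have the pointwise bound
\[
c\,|S^*|\,\omega(N,|S^*|)\le\Gamma(D,N)+\Gamma(D,N^*).
\]
Where $|S^*|\le|S|$, it follows from~\eqref{eq:breg} at $z=N$. Elsewhere $|N-N^*|\le2|S^*|$, so $\omega(N,|S^*|)\le\omega(N^*,3|S^*|)$, and it follows from~\eqref{eq:breg} at $z=N^*$. By~\eqref{eq:split} and the non-negativity of revenue, the right side averages to at most $W+W^*\le2W^*$.

By~\eqref{eq:tangent} and concavity, the left side of~\eqref{eq:cesum} is at least $\WEL(\lambda S^*)-W\ge\lambda W^*-W$. With $\theta=4An^{-\beta}/c$, we conclude that
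\[
W\ge(\lambda-\theta\lambda^{1+\beta})\,W^*\qquad\text{for all }\lambda\in(0,1].
\]
If $\theta\le1/2$, the choice $\lambda=1$ gives $PoA_n(P)\le1+2\theta$. For the finitely many other values of $n$, the choice $\lambda=(2\theta)^{-1/\beta}$ gives $PoA_n(P)\le2(2\theta)^{1/\beta}$. \qed

\begin{remark}
Suppose battery $i$ owns $\pi_i\Cc$, with shares $\pi_i>0$ summing to $1$. The same proof with $U=\lambda\pi_iS^*$ bounds the PoA by $1+C\sum_i\pi_i^{1+\beta}$. For $\beta=1$ the sum is the Herfindahl index, which also appears in the linear analysis of~\cite{ABBX}.
\end{remark}

\subsection{Lower Bounds}

We now show that a single cliff can be turned into a bad market, whatever the rest of the curve looks like.

\begin{theorem}\label{thm:lower}
Let $n\ge1$.
\begin{itemize}
\item[(a)] For every $P$, we have $\PoAs_n(P)\ge c_n\log_2K^\circ(P)$, where $c_n=1/(560\,n^2\,16^n)$.
\item[(b)] Suppose that, for some $\eta>0$, $P$ has $K$-cliffs with room at least $\eta$ for arbitrarily large $K$. Then $\PoAs_n(P)=\infty$, even on two-period instances.
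\end{itemize}
\end{theorem}

The first lemma reduces the task to designing a one-dimensional Cournot market whose inverse demand $f$ is a mixture of pieces of $P$. Its proof is in Appendix~\ref{app:test}.

\begin{lemma}\label{lem:test}
Let $b\in(0,1)$ and $0<\bar x<\gamma$. Consider a finite sum
\[
f(s)=\sum_jw_j\big(P(b)-P(z_j+v_js)\big),\qquad w_j,v_j>0,
\]
where $z_j+v_js\in[0,1]$ for all $s\in[-(n-1)\bar x,\,n\gamma]$. Suppose that every maximizer of $xf(x)$ on $[0,\gamma]$ is smaller than $\bar x$, and that $f(s_1)\ge0$ for some $s_1$ with $\bar x<s_1\le\bar x+n(\gamma-\bar x)$. Then
\[
\PoAs_n(P)\ge1+\int_{\bar x}^{s_1}f\ \Big/\int_{-(n-1)\bar x}^{\bar x}f .
\]
If all $v_j$ are equal, the bound holds on two-period instances. If the sum has one term, these instances are deterministic.
\end{lemma}

Our market contains one small, lucrative trade and $m$ larger trades whose sizes grow geometrically. A planner collects the value of all of them. Strategic batteries stop at the small trade, because serving a larger one destroys the margin on the smaller ones. The second lemma finds suitable pieces of $P$ at every size that we need.

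Replacing $P(z)$ by $P(1)-P(1-z)$, $D$ by $1-D$ and each policy by its negative preserves revenues and welfare. We may therefore assume that the face of a given cliff is its left end. Put $p=4n-2$ and fix an integer $m\ge2$. Take a $K$-cliff with
\begin{equation}\label{eq:bigK}
K\ge(2^m+2)^p,\qquad\text{face }[a,a+h],\qquad\text{room }a\ge h .
\end{equation}
Let $b=a+(2^m+1)h$, an interior point of the plain, and let $F(z)=P(b)-P(z)$. For $y\in[0,a-h]$, let $\mathcal U(y)$ be the set of maximizers of $u^pF(y+u)$ over $u\in[0,b-y]$.

\begin{lemma}\label{lem:scales}
(i) Every $u\in\mathcal U(y)$ satisfies $u>0$ and $y+u<a+h$. (ii) If $2h\le w\le\max\mathcal U(0)$, then $w\in\mathcal U(y)$ for some $y\in[0,a-h]$.
\end{lemma}

The proof is in Appendix~\ref{app:scales}.

\medskip\noindent\emph{Proof of Theorem~\ref{thm:lower}.}
Suppose that for $j=0,\dots,m$ we have points $y_j\in[0,a-h]$ and $u_j\in\mathcal U(y_j)$ with $u_j\le2^{j+1}h$. We choose them in Step 3.

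\paragraph{Step 1: the market.} Define
\[
g_j(\sigma)=\frac{F\big(y_j+u_j+u_j(\sigma-1)/p\big)}{F(y_j+u_j)},\qquad
f(s)=g_0(s)+\frac1{70}\sum_{j=1}^m2^{-j}g_j(2^{-j}s).
\]
Then $f$ has the form required by Lemma~\ref{lem:test}, with $v_j=2^{-j}u_j/p$. Take $\bar x=2$ and $\gamma=s_1=2^m$. For $s\in[-2(n-1),n2^m]$ and $\sigma=2^{-j}s$, the argument of $F$ in the numerator is at least $y_j+u_j/2$, because $\sigma-1\ge-p/2$. By Lemma~\ref{lem:scales}(i) it is at most $a+h+2hn2^m/p\le b$. Thus $f$ is defined and non-negative on this range.

By monotonicity, $g_j(\sigma)\ge1$ for $\sigma\le1$. Since $u_j$ is a maximizer, $g_j(\sigma)\le(1+(\sigma-1)/p)^{-p}$. On the range above this gives
\[
g_j(\sigma)\le2^p,\qquad\text{and}\qquad g_j(\sigma)\le\frac4{(1+\sigma)^2}\quad\text{if }\sigma\ge0,
\]
where the second bound uses Bernoulli's inequality $(1+w/p)^{p/2}\ge1+w/2$.

\paragraph{Step 2: revenue and welfare.} Let $\psi(\sigma)=4\sigma/(1+\sigma)^2$. For $x>0$, the map $t\mapsto\psi(2^{-t}x)$ is unimodal on $\mathbb R$, with maximum $1$ and integral $4/\ln2$. Hence $\sum_j\psi(2^{-j}x)\le1+4/\ln2<7$. For $x\in[2,\gamma]$ we obtain
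\[
xf(x)\le\psi(x)+\frac7{70}\le\frac89+\frac1{10}<1\le f(1).
\]
So every maximizer of $xf(x)$ is smaller than $2$. Moreover,
\[
\int_{-2(n-1)}^2f\le2n\cdot2^{p+1}=n16^n,\qquad
\int_2^{2^m}f\ge\frac1{70}\sum_{j=1}^m2^{-j}(2^j-2)\ge\frac{m-1}{140}.
\]
Lemma~\ref{lem:test} yields
\begin{equation}\label{eq:mbound}
\PoAs_n(P)\ge1+\frac{m-1}{140\,n16^n}\ge\frac{m+2}{140\,n16^n}.
\end{equation}

\paragraph{Step 3: the choice of points.} For (a), let every $y_j$ equal $a-h$ and take any $u_j\in\mathcal U(a-h)$. Then $u_j<2h$ by Lemma~\ref{lem:scales}(i). Put $L=\log_2K^\circ(P)$. A cliff satisfying~\eqref{eq:bigK} exists whenever $(m+1)p<L$. If $L\le12n$, the claim is trivial, and if $L=\infty$, then~\eqref{eq:mbound} holds for all $m$. In the remaining case take $m=\lceil L/p\rceil-2\ge2$, so that $m+2\ge L/(4n)$.

For (b), fix $m$ and take a cliff with room $a\ge\eta$ and $K$ large. Every $u\in\mathcal U(0)$ satisfies
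\[
u^p\big(P(1)-P(0)\big)\ge u^pF(u)\ge(\eta/2)^p\big(P(\eta)-P(\eta/2)\big).
\]
So $\max\mathcal U(0)$ is bounded below by a positive constant independent of the cliff, while $h\le1/K$. For large $K$, condition~\eqref{eq:bigK} holds and $2^{m+1}h\le\max\mathcal U(0)$. Lemma~\ref{lem:scales}(ii) then allows $u_j=2^{j+1}h$ for every $j$. All $v_j$ equal $2h/p$, so~\eqref{eq:mbound} holds on two-period instances. Since $m$ was arbitrary, the proof is complete. \qed

\begin{example}
The curve $P(z)=e^{-2/z}$, with $P(0)=0$, is smooth and convex on $[0,1]$. For each $K$ and all small enough $z$, the plain $[z/K,z]$ and the face $[z,z+z/K]$ form a $K$-cliff with room at least $1/2$. Although $P$ is not regular, Theorem~\ref{thm:lower}(b) applies. This one fixed curve has infinite PoA for every number of batteries.
\end{example}

\begin{remark}
Without any regularity, the characterization holds locally. For any fixed $n$, the PoA is finite on every restricted demand range $[\eta,1-\eta]$ if and only if $P$ is quasisymmetric on every such range. To see this, apply Theorems~\ref{thm:ce} and~\ref{thm:lower}(b) to the rescaled restrictions of $P$. A cliff in $[2\eta,1-2\eta]$ has room at least $\eta$ within $[\eta,1-\eta]$.
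\end{remark}

\subsection{Polynomial Price Functions}

\begin{cor}\label{cor:poly}
Let $P$ be a polynomial of degree $d$ that is strictly increasing on $[0,1]$. Then $P$ is regular and quasisymmetric, the exponent $1$ is admissible, and $\PoAs_n(P)\le1+2\ln(d^2+1)$. Conversely, $\PoAs_n(z^d)\ge\frac12c_n\log_2d$ for $d\ge4$.
\end{cor}

\noindent\emph{Proof.} Markov's inequality~\cite{BE} states that a polynomial $Q$ of degree at most $d$ satisfies $\max_I|Q'|\le(2d^2/|I|)\max_I|Q|$ on any interval $I$. Subtracting from $P$ the midpoint of its range on $I$ gives $P'\le d^2\nu(I)/|I|$ on $I$. A $K$-cliff therefore has $1-1/K<d^2/K$, so $K(P)\le d^2+1$. A window of radius $t\le1$ has length between $t$ and $2t$, so~\eqref{eq:adm} holds with $\beta=1$ and $A=2d^2$. Regularity follows by factoring $P'$ at each endpoint.

For $P(z)=z^d$, let $K=\sqrt d$ and $h=1/(2K)$. Take the plain $[h,1/2]$ and the face $[1/2,1/2+h]$. Then $\nu(\mathrm{face})=2^{-d}\big((1+1/K)^d-1\big)\ge2^{-d}K$, while $\nu(\mathrm{plain})\le2^{-d}$. This is a $K$-cliff with room at least $h$, and Theorem~\ref{thm:lower}(a) applies. \qed

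\section{Convergence with Multiple Batteries}\label{sec:rate}

We now determine how quickly the loss vanishes on the good side of the dichotomy.

\subsection{Symmetric Equilibria}

\begin{theorem}\label{thm:rate}
Let $P$ be regular and quasisymmetric, and let $\alpha=\alpha(P)$. As $n\to\infty$,
\[
\PoAs_n(P)=1+n^{-\alpha(1+\alpha)+o(1)} .
\]
If $\alpha$ itself is admissible, then $\PoAs_n(P)=1+\Theta(n^{-\alpha(1+\alpha)})$, with constants depending on $P$. The lower bounds hold on deterministic two-period instances.
\end{theorem}

In particular, every increasing polynomial has rate $\Theta(n^{-2})$. By Example~\ref{ex:power}, every exponent in $(0,2]$ occurs for some curve.

\medskip\noindent\emph{Proof of Theorem~\ref{thm:rate}.}
Fix an admissible $\beta\in(\alpha/2,\alpha]$ with constant $A$. We show that, for all large $n$,
\[
C_1\,n^{-\alpha^2-\alpha^2/\beta}\le\PoAs_n(P)-1\le C_2\,n^{-\beta(1+\beta)},
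\]
where $C_1,C_2>0$ depend only on $P$ and $\beta$. Both claims follow, by letting $\beta\to\alpha$ or by taking $\beta=\alpha$.

\paragraph{Upper bound.} Let $S$ be the aggregate of a symmetric equilibrium and let $\Delta=S^*-S$. A deviation to $S^*/n$ is unprofitable, which means that $\langle\Delta,P(N)\rangle\le\langle S^*,P(N)-P(N-\Delta/n)\rangle$. Together with~\eqref{eq:tangent}, \eqref{eq:adm} and~\eqref{eq:breg}, this gives
\[
W^*-\WEL(S)\le\E\!\int\Big(An^{-\beta}\big(|S|+|\Delta|\big)-c|\Delta|\Big)\,\omega(N,|\Delta|).
\]
Let $\theta=2An^{-\beta}/c$, and take $n$ large enough that $\theta\le1$. The integrand is at most $\frac c2(\theta|S|-|\Delta|)\,\omega(N,|\Delta|)$, which is positive only where $|\Delta|<\theta|S|$. It is therefore bounded by
\[
\tfrac c2\,\theta|S|\,\omega(N,\theta|S|)\le\tfrac c2A\theta^{1+\beta}|S|\,\omega(N,|S|)\le\tfrac A2\theta^{1+\beta}\,\Gamma(D,N).
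\]
By~\eqref{eq:split}, $W^*-\WEL(S)\le\frac A2\theta^{1+\beta}\WEL(S)$, as required.

\paragraph{Lower bound.} Set
\[
\gamma=\frac1n,\qquad r=n^{-1-\alpha},\qquad\kappa=\frac{\gamma r^{\alpha-1}}{24}=\frac{n^{-\alpha^2}}{24},\qquad\delta=\Big(\frac\kappa{2A}\Big)^{1/\beta}.
\]
Since $\alpha\le\alpha^2/\beta<1+\alpha$, for large $n$ we have $\gamma\ge6r$ and $2r\le\delta\le nr$. Lemma~\ref{lem:regular}(b) provides $[z-t,z+t]\subseteq[0,1]$ with $\omega(z,rt)\ge\frac12r^\alpha\omega(z,t)$. Rescale prices so that $\omega(z,t)=1$. Quasisymmetry gives $\nu([z+t/2,z+t])\ge\mu^2$, which exceeds $\kappa$ for large $n$. Hence there is $b\in(0,1)$ with $P(b)=P(z+rt)+\kappa$.

We apply Lemma~\ref{lem:test} to
\[
f(s)=P(b)-P\big(z+t(s-\gamma+2r)\big),\qquad\bar x=\gamma-r,\qquad s_1=\bar x+\delta-r .
\]
For $s\in[-(n-1)\bar x,n\gamma]$, the argument of $P$ stays in $[z-t,z+t]$. Since $f(\bar x)=\kappa$, we have $xf(x)\le\gamma\kappa$ on $[\bar x,\gamma]$. On the other hand,
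\[
(\gamma-3r)f(\gamma-3r)\ge(\gamma-3r)\big(\kappa+\tfrac12r^\alpha\big)\ge\gamma\kappa-3r\kappa+\tfrac14\gamma r^\alpha=\gamma\kappa+3r\kappa .
\]
So every maximizer is smaller than $\bar x$. Also $\bar x<s_1\le\bar x+nr$, and $f(s_1)\ge\kappa-\omega(z,\delta t)\ge\kappa/2$ by~\eqref{eq:adm}. Thus $\int_{\bar x}^{s_1}f\ge\kappa\delta/4$. The other integral in Lemma~\ref{lem:test} is at most $n\bar x(\kappa+1)\le2$. It follows that $\PoAs_n(P)-1\ge\kappa\delta/8=C_1n^{-\alpha^2-\alpha^2/\beta}$. \qed

\subsection{Asymmetric Equilibria}

The restriction to symmetric equilibria in Theorems~\ref{thm:log} and~\ref{thm:rate} is necessary, and the exponent in Theorem~\ref{thm:ce} cannot be improved in general.

\begin{theorem}\label{thm:kink}
\leavevmode
\begin{itemize}
\item[(a)] Let $P$ have slope $1$ on $[0,1/2]$ and slope $M>1$ on $[1/2,1]$. Then $\PoAs_n(P)\le1+2\ln(1+\sqrt M)$ for all $n$, and $\PoAs_n(P)=1+\Theta(n^{-2})$ for fixed $M$. However, for every even $n$,
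\[
PoA_n(P)\ge1+\frac{\sqrt M}{n+4}\bigg(\frac{\sqrt M-1}{\sqrt M+1}\bigg)^2 .
\]
\item[(b)] For every $\alpha\in(0,1]$ there is a regular quasisymmetric $P$ with $\alpha(P)=\alpha$ such that $PoA_n(P)=1+\Theta(n^{-\alpha})$ along even $n$.
\end{itemize}
Both lower bounds on $PoA_n$ use pure equilibria and deterministic demand.
\end{theorem}

\noindent\emph{Proof sketch.} In each of two off-peak periods, the fleet charges until net demand reaches a kink. Half of the batteries charge mostly in the first period, and the others mostly in the second. A more valuable schedule exists, but it requires equal charging in the two periods. All batteries could adopt it together without changing the off-peak prices. A battery that adopts it alone pushes one period past the kink and pays the steep price. The full proof is in Appendix~\ref{app:kink}. \qed

\section{Discussion and Future Research Directions}

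For regular supply curves and identical batteries, quasisymmetry decides whether there is an efficiency guarantee that holds for all demand processes and convex constraints. On the good side of this boundary, the cliff number controls the loss of a monopolist, and the exponent $\alpha$ determines how quickly symmetric competition removes it. On the bad side, no fixed number of competitors gives a guarantee. Both parameters are read from the supply curve alone.

Several questions remain. Theorems~\ref{thm:lower}(a) and~\ref{thm:kink} use convex constraints that tie several periods together, so the quantitative worst case may be smaller under power and energy limits alone. In particular, our results neither prove nor contradict the conjecture of~\cite{JNS} on the exact constant for monomials in their two-level benchmark. We have not optimized $c_n$, and the joint dependence on $n$ and $K(P)$ is open. Other directions are curves with irregular behavior at the ends of the range, fleets with differently shaped constraint sets, and round-trip losses.

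\appendix

\section{Proofs of Lemma~\ref{lem:qs}, Example~\ref{ex:power}, and Lemma~\ref{lem:regular}}\label{app:shape}

\noindent\emph{Proof of Lemma~\ref{lem:qs}.}
The plain of a cliff contains a half of its interval. So a quasisymmetric $P$ has no $K$-cliff with $K\ge1/\mu$. Conversely, suppose that $P$ has no $K$-cliff. Removing a $1/K$ fraction from one end of an interval then preserves at least a $1/K$ fraction of its price increase. After $\lceil K\rceil$ removals from the same end, what remains lies in the opposite half. Hence $P$ is quasisymmetric with $\mu=K^{-\lceil K\rceil}$.

Now let $P$ be quasisymmetric. A subinterval $I'\subseteq I$ with $|I'|\ge2^{1-k}|I|$ contains one of the $2^k$ equal parts of $I$, so $\nu(I')\ge\mu^k\nu(I)$. The interval between $z$ and $z+x/2$ fills at least $1/12$ of the window of radius $3|x|$ at $z$. Therefore
\[
\Gamma(z+x,z)\ge\tfrac12|x|\,\big|P(z+x/2)-P(z)\big|\ge\tfrac12\mu^5|x|\,\omega(z,3|x|),
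\]
which is~\eqref{eq:breg}.

For $t\le1$, the window of radius $t$ at $z$ contains an interval of length $t/4$ that does not overlap the window of radius $t/4$. Thus $\omega(z,t/4)\le(1-\mu^4)\,\omega(z,t)$. By iteration, $\beta=-\log_4(1-\mu^4)>0$ is admissible. Finally, an admissible $\beta>1$ would give $\omega(z,\lambda)=O(\lambda^\beta)$ and hence $P'\equiv0$, which is impossible. \qed

\medskip\noindent\emph{Proof for Example~\ref{ex:power}.}
Suppose $P'\asymp|z-e|^k$ on an interval $J$ containing $e$, with $k>-1$. For $I\subseteq J$, let $d(I)=\max_{z\in I}|z-e|$. Then $\nu(I)\asymp|I|\,d(I)^k$. Indeed, if $|I|\le d(I)/2$, then $P'\asymp d(I)^k$ throughout $I$, and otherwise both sides are comparable to $d(I)^{k+1}$. If $I'\subseteq I$ and $|I'|=\lambda|I|$, then $d(I')\le d(I)\le d(I')+|I|\le3d(I')/\lambda$. Hence, for a constant $C$,
\begin{equation}\label{eq:power}
C^{-1}\lambda^{\max\{1,1+k\}}\le\nu(I')/\nu(I)\le C\lambda^{\min\{1,1+k\}} .
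\end{equation}
With $J=[0,1]$, the left inequality gives quasisymmetry, and the right one shows that $\min\{1,1+k\}$ is admissible. No larger exponent is admissible, because $\alpha(P)\le1$ and $\omega(e,t)\asymp t^{1+k}$. \qed

\medskip\noindent\emph{Proof of Lemma~\ref{lem:regular}.}
Choose $\eta\in(0,1/4)$ so that the regularity conditions hold on the end pieces $[0,2\eta]$ and $[1-2\eta,1]$. Inequality~\eqref{eq:power} holds on each end piece, with $k\ge0$.

(a) $P$ is quasisymmetric on each end piece, so for some $K_0\ge2$ neither contains a $K_0$-cliff. Take any $K$-cliff with $K\ge K_0/\eta$. Shortening its plain produces a $K_0$-cliff with the same face and with length at most $K_0/K\le\eta$. This shorter cliff cannot lie in an end piece, so its room is at least $\eta$. The original cliff has the same room. Since $K(P)=\infty$, the claim follows.

(b) Call a window \emph{full} if $[z-t,z+t]\subseteq[0,1]$. Suppose the claim fails for some $\lambda_0$, and define $\beta>\alpha(P)$ by $\lambda_0^\beta=\frac12\lambda_0^{\alpha(P)}$. Every full window then satisfies $\omega(z,\lambda_0t)\le\lambda_0^\beta\,\omega(z,t)$. By iteration, \eqref{eq:adm} holds for full windows with $A=\lambda_0^{-\beta}$. This forces $\beta\le1$, since otherwise $P'\equiv0$ on $(0,1)$.

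A window of radius at most $\eta$ that is not full lies in an end piece. There, \eqref{eq:power} gives~\eqref{eq:adm} with exponent $1$, and hence with exponent $\beta$. So~\eqref{eq:adm} holds for all $t\le\eta$, with some constant $A'\ge1$. For $t\le1$ and $\lambda\le\eta$, we get
\[
\omega(z,\lambda t)\le A'(\lambda/\eta)^\beta\,\omega(z,\eta t)\le A'\eta^{-\beta}\lambda^\beta\,\omega(z,t).
\]
The final bound is trivial for $\lambda>\eta$. Thus $\beta$ is admissible, contradicting $\beta>\alpha(P)$. \qed

\section{Proof of Lemma~\ref{lem:test}}\label{app:test}

Scaling $f$ changes neither the hypotheses nor the conclusion, so assume $\sum_jw_j=1$. For small $\tau>0$ we define a reference demand $Z$ and a schedule $V$.

In general, reserve at the end of the cycle a block of length $\tau w_j/v_j$ for each $j$, and set $Z=z_j$ and $V=-v_j$ on it. If all $v_j$ equal $v$, use instead a single final period of length $\tau/v$, on which $V=-v$ and $Z$ equals $z_j$ with probability $w_j$. In both cases, the rest of the cycle is an initial period of some length $\ell$, on which we set $Z=b$ and $V=\tau/\ell$. The schedule $V$ is deterministic and integrates to zero. Moreover,
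\[
\langle V,P(Z-sV)\rangle=\tau q(s),\qquad\text{where}\quad q(s)=P(b-s\tau/\ell)-\sum_jw_jP(z_j+v_js).
\]
The function $q$ is decreasing. As $\tau\to0$, it converges to $f$ uniformly on $[-(n-1)\bar x,n\gamma]$. Since $f$ is strictly decreasing and $f(s_1)\ge0$, we have $f(\bar x)>0$. For small $\tau$, therefore, $q(\bar x)>0$, and a maximizer $x$ of $x'q(x')$ over $x'\in[0,\gamma]$ lies in $(0,\bar x)$.

We now choose the demand that makes $x$ an equilibrium. Let $s_0=-(n-1)x$ and
\[
D=Z-s_0V,\qquad\Cc=\{sV:|s|\le n\gamma\}\cap\mathcal B .
\]
For small $\tau$, the set $\Cc$ contains $sV$ for all $s\in[0,n\gamma]$. In the case of equal $v_j$, this is a two-period instance with power limit $n\gamma v$. Indeed, the first-period action of a non-anticipating policy is deterministic, and the balance condition then fixes the second-period action.

If the other batteries each play $xV$, a battery that plays $x'V$ faces net demand $Z-x'V$ and earns $\tau x'q(x')$. This is negative for $x'<0$, and $x$ maximizes it on $[0,\gamma]$. Hence $B_i=xV$ is a symmetric equilibrium.

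Finally, $\WEL(sV)=\tau\int_{s_0}^{s_0+s}q$. The equilibrium welfare is $\tau\int_{s_0}^xq$, which is positive and at most $\tau\int_{-(n-1)\bar x}^{\bar x}q$. The planner may choose $s=s_1-s_0\le n\gamma$, which adds $\tau\int_x^{s_1}q\ge\tau\int_{\bar x}^{s_1}q$. Letting $\tau\to0$ proves the lemma. \qed

\section{Proof of Lemma~\ref{lem:scales}}\label{app:scales}

The maximum of $u^pF(y+u)$ is positive, so every maximizer has $u>0$ and $F(y+u)>0$. We first show that
\begin{equation}\label{eq:mono}
y<y',\quad u\in\mathcal U(y),\quad u'\in\mathcal U(y')\quad\Longrightarrow\quad y+u\le y'+u' .
\end{equation}
Write $z=y+u$ and $z'=y'+u'$, and suppose $z>z'$. Optimality gives
\[
(z-y)^pF(z)\ge(z'-y)^pF(z'),\qquad(z'-y')^pF(z')\ge(z-y')^pF(z).
\]
Multiplying these yields $(z-y)(z'-y')\ge(z'-y)(z-y')$. This simplifies to $(z-z')(y-y')\ge0$, a contradiction.

(i) We have $F(a+h)\le\nu(\mathrm{plain})$ and $F(a)=\nu(\mathrm{face})+F(a+h)$, so $F(a)>KF(a+h)$. Take $y=a-h$. For $2h\le u\le b-y=(2^m+2)h$, condition~\eqref{eq:bigK} gives
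\[
u^pF(y+u)\le Kh^pF(a+h)<h^pF(a).
\]
The right side is the value at $u=h$. Hence every maximizer at $y=a-h$ is smaller than $2h$, which is the claim for this $y$. By~\eqref{eq:mono}, the claim extends to all smaller $y$.

(ii) Let $\phi(y)=\max\mathcal U(y)$ and $Y=\{y\in[0,a-h]:\phi(y)\ge w\}$. By continuity, a limit of maximizers is a maximizer, so $Y$ is closed. It contains $0$, and by (i) it does not contain $a-h$. Let $y=\max Y$. For $y'\in(y,a-h]$, \eqref{eq:mono} gives $y+\phi(y)\le y'+\phi(y')<y'+w$. Letting $y'$ decrease to $y$ gives $\phi(y)\le w$, and hence $\phi(y)=w$. \qed

\section{Full Proof of Theorem~\ref{thm:kink}}\label{app:kink}

Both parts follow from one construction.

\begin{lemma}\label{lem:kink}
Let $n$ be even, $\rho>1$ and $\sigma,h>0$. Suppose that $P$ has slope $\sigma$ on $[z-h,z]$ and slope $\rho^2\sigma$ on $[z,z+h]$, and that $[z-nh/2,z+nh/2]\subseteq[0,1]$. Then
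\[
PoA_n(P)\ge1+\frac\rho2\Big(\frac{\rho-1}{\rho+1}\Big)^2\Big(2+\frac{\nu([z-nh/2,z])}{\sigma h}\Big)^{-1}.
\]
\end{lemma}

\noindent\emph{Proof.}
Measure net demand from $z$ in units of $h$, and price from $P(z)$ in units of $\sigma h$. In these units $P(u)=\max\{u,\rho^2u\}$ on $[-1,1]$. Let $\varepsilon=1/(1+\rho)$, so that $1-\varepsilon=\rho\varepsilon$. Let $\pi_0=2\rho^2\varepsilon^2$. Then $\pi_0<2$ and
\[
\frac\rho2-\pi_0=\frac\rho2\Big(\frac{\rho-1}{\rho+1}\Big)^2>0 .
\]
Fix $\pi\in(\pi_0,\rho/2)$.

\paragraph{The instance.} Divide the cycle into blocks 1 and 2, each of length $\tau$, and blocks 3 and 4, each of length $1/2-\tau$. Demand is $-n/2$ in blocks 1 and 2. In blocks 3 and 4 it takes the values in $(0,1)$ at which the prices are $\pi$ and $\rho/2$, respectively. Define three schedules, each of which moves $\tau$ units of energy.
\begin{itemize}
\item $V_1$ charges at rates $(1-\varepsilon,\varepsilon)$ in blocks 1 and 2, and discharges evenly in block 3.
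\item $V_2$ charges at rates $(\varepsilon,1-\varepsilon)$ and discharges evenly in block 3.
\item $V_3$ charges at rates $(1/2,1/2)$ and discharges evenly in block 4.
\end{itemize}
Let $\Cc/n$ be the convex hull of $0,V_1,V_2,V_3$. Net demand then stays in $[-n/2,n/2]$ in blocks 1 and 2. For small $\tau$, it stays in $(0,1)$ in blocks 3 and 4.

\paragraph{The equilibrium.} Let half of the batteries play $V_1$ and half play $V_2$. Net demand is $0$ in blocks 1 and 2, and a unilateral deviation keeps it in $[-1,1]$. Consider a battery that plays $V_1$ and deviates to $\sum_kx_kV_k$, where $x_k\ge0$ and $\sum_kx_k\le1$.

Its revenue divided by $\tau$ is concave in $x$. Indeed, its charging costs have the form $yP(y-y_0)$ with $y\ge0$, which is convex in $y$ because $P$ is convex and increasing on $[-1,1]$. Its sales take place where $P$ is linear.

At $V_1$, the number $1-\varepsilon=\rho\varepsilon$ is a subgradient of its cost in block 1, and $\rho^2\varepsilon$ is a subgradient of its cost in block 2. At these marginal costs, the schedules $V_1,V_2,V_3$ cost $\pi_0$, $\rho(1+\rho^2)\varepsilon^2$ and $\rho/2$. So the normalized revenue has a supergradient
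\[
\big(\pi-\pi_0,\ \ \pi-\rho(1+\rho^2)\varepsilon^2,\ \ 0\big)+O(\tau)
\]
at $x=(1,0,0)$. Since $1+\rho^2>2\rho$, for small $\tau$ the first entry is positive and is the largest. Hence $V_1$ is a best response. By symmetry, so is $V_2$ for the other batteries.

\paragraph{The welfare.} The equilibrium has welfare $\tau(n\pi+Q+O(\tau))$, where $Q=-2\int_{-n/2}^0P$ lies in $[0,n|P(-n/2)|]$. The policy $nV_3$ has the same net demand in blocks 1 and 2, and its welfare is $\tau(n\rho/2+Q+O(\tau))$. Letting $\tau\to0$ and then $\pi\to\pi_0$ gives
\[
PoA_n(P)-1\ge\frac{\rho/2-\pi_0}{2+|P(-n/2)|},
\]
which is the claim in the original units. \qed

\medskip\noindent\emph{Proof of Theorem~\ref{thm:kink}.}
(a) A $K$-cliff with a face of length $h$ satisfies $Mh>(K-1)^2h$. So $K(P)\le1+\sqrt M$, and Theorem~\ref{thm:log} gives the first claim. The second follows from Theorem~\ref{thm:rate} and Example~\ref{ex:power} with $k=0$. The third is Lemma~\ref{lem:kink} with $z=1/2$, $h=1/n$, $\sigma=1$ and $\rho=\sqrt M$.

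(b) For $\alpha=1$, combine part (a) with Theorem~\ref{thm:ce}. For $\alpha<1$, let $P$ be the integral of the function that equals $2^{j(1-\alpha)}$ where $2^{-j-1}<|z-1/2|\le2^{-j}$, for $j\ge1$. Then $P'\asymp|z-1/2|^{\alpha-1}$. So $P$ is regular and quasisymmetric, and $\alpha(P)=\alpha$ is admissible. Theorem~\ref{thm:ce} gives the upper bound.

For the lower bound, take $j=\lceil\log_2n\rceil+1$, $z=1/2-2^{-j}$ and $h=2^{-j-1}$. Lemma~\ref{lem:kink} applies with $\rho^2=2^{1-\alpha}$ and $\sigma=2^{(j-1)(1-\alpha)}$. Since $\sigma h\asymp n^{-\alpha}$ and $\nu([z-nh/2,z])\le\nu([0,1])$, it gives $PoA_n(P)-1=\Omega(n^{-\alpha})$. \qed

\end{document}
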